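# A Direct Analysis of Adaptive Proximal Average Based Variance Reducing Stochastic Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the APA-SVRG and APA-SAGA methods of Liu, Xu, Guo and Sheng for empirical risk minimization with a composite regulariser. The existing analysis introduces a new surrogate problem at every stage, applies a convergence theorem to it, and transfers the error to the next surrogate. In this paper, we replace these steps by one inequality for the original problem, which rests on the fact that an average of proximal points satisfies the usual proximal inequality up to a small additive error. Summing the inequality proves the main theorem for APA-SVRG with a smaller contraction factor, half the bias and a wider range of stepsizes. The same inequality handles APA-SAGA without assuming bounded iterates. We also restore a term missing from the printed APA-SVRG bound, and show that the bound is false without it.

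## Introduction

Structured learning models, such as overlapping group lasso and graph-guided fused lasso, lead to regularized empirical risk minimization problems of the form

$$\min_{x\in\mathbb R^d}F(x)=f(x)+r(x)=\frac1n\sum_{i=1}^n f_i(x)+\sum_{k=1}^K w_kr_k(x),\tag{1}$$

where $w_k\ge0$ and $\sum_k w_k=1$. The operator $\operatorname{prox}^\gamma_{r_k}(z)=\arg\min_y\{r_k(y)+\|y-z\|^2/(2\gamma)\}$ is often cheap for each component but expensive for $r$ itself. Proximal average (PA) methods (Yu 2013) therefore use

$$P_\gamma(z)=\sum_{k=1}^K w_k\operatorname{prox}^\gamma_{r_k}(z).\tag{2}$$

This substitution causes a bias of order $\gamma$. One can control it with a small fixed stepsize (Yu 2013; Cheung and Lou 2017) or with a decreasing one (Zhong and Kwok 2014; Shen et al. 2017).

Liu et al. (2019) combine decreasing stepsizes with the variance reducing (VR) methods SVRG and SAGA, and report the complexity $\mathcal O(n\log\frac1\epsilon+m_0\frac1\epsilon)$, where $m_0$ is the initial stage length. Their proof of the main theorem, the only one known to us, has four ingredients: the existence of a surrogate regulariser whose proximal operator is $P_\gamma$, an approximation bound for it, the Prox-SVRG theorem, and a comparison of successive surrogates.

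In this paper, we prove convergence without these ingredients. Averaging the proximal points incurs a loss that is linear in their spread, by Lipschitz continuity. It also produces a gain that is quadratic in their spread, so the net loss is bounded. We then expand one square to obtain an inequality that telescopes. The whole proof consists of Lemma 1, Lemma 2 and the summation in Theorem 1.

The next section gives the setting and the related work. We then prove the one-step inequality, apply it to APA-SVRG and APA-SAGA in turn, and compare the results with the original statements.

**Notation.** We write $x^*$ for the minimizer of $F$, $F^*=F(x^*)$ and $\Delta(x)=F(x)-F^*$. For differentiable $h$, let $B_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$, and put $D(x)=B_f(x,x^*)$. The symbol $\mathrm E$ averages over the current index given the past, and $\mathbb E$ is the total expectation.

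## Background and Related Work

This section lists the assumptions and two elementary consequences, and then reviews the earlier analyses.

### Problem Formulation

The assumptions are those of (Liu et al. 2019).

**Assumption 1.** *For all $i,x,y$, we have $B_{f_i}(y,x)\le\frac L2\|y-x\|^2$.*

**Assumption 2.** *For all $i,x,y$, we have $B_{f_i}(y,x)\ge\frac\mu2\|y-x\|^2$, where $\mu>0$.*

**Assumption 3.** *Each $r_k$ is convex and $L_k$-Lipschitz. We put $\bar L^2=\sum_k w_kL_k^2$.*

We use one textbook inequality (Nesterov 2013, Theorem 2.1.5). If $0\le B_h(y,x)\le\frac M2\|y-x\|^2$ for all $x,y$, then

$$\|\nabla h(y)-\nabla h(x)\|^2\le 2M\,B_h(y,x).\tag{3}$$

To see this, put $g=\nabla h(y)-\nabla h(x)$ and optimize $t$ in $0\le B_h(y-tg,x)\le B_h(y,x)-(t-Mt^2/2)\|g\|^2$.

Also, since $-\nabla f(x^*)\in\partial r(x^*)$,

$$\Delta(x)-D(x)=r(x)-r(x^*)+\langle\nabla f(x^*),x-x^*\rangle\ge0.\tag{4}$$

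### Variance Reducing Stochastic Methods

Both algorithms draw $j$ uniformly from $\{1,\dots,n\}$ and move from $x$ to

$$x^+=P_\gamma(x-\gamma v),\qquad v=\nabla f_j(x)-\nabla f_j(\phi_j)+\frac1n\sum_{i=1}^n\nabla f_i(\phi_i).\tag{5}$$

In SVRG (Johnson and Zhang 2013), all reference points $\phi_i$ equal a common snapshot. In SAGA (Defazio, Bach, and Lacoste-Julien 2014), they are replaced one at a time.

With an exact proximal operator and $\gamma<1/(4L)$, Xiao and Zhang (2014) show that an SVRG stage of length $m$ multiplies the expected gap by at most

$$\frac1{\gamma\mu(1-4L\gamma)m}+\frac{4L\gamma(m+1)}{(1-4L\gamma)m}.\tag{6}$$

Fareed and Lodhi (2026) give a shorter proof of this result, which shortens one of the four ingredients above.

We invoke none of these theorems, but we borrow several ideas. Centering $v$ at $\nabla f(x^*)$, the weights in Young's inequality and the SAGA Lyapunov function come from (Defazio, Bach, and Lacoste-Julien 2014). Inequality (4) is used in (Xiao and Zhang 2014). Subtracting a quadratic from each loss is a classical device, developed for VR methods in (Zhou, So, and Cheng 2020). Joint treatments of the two estimators appear in (Hofmann et al. 2015; Gorbunov, Hanzely, and Richtárik 2020).

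### Proximal Average

Let $M_h^\gamma(x)=\inf_y\{h(y)+\|y-x\|^2/(2\gamma)\}$. The earlier PA analyses work with the closed convex function $\hat r$ defined by $M^\gamma_{\hat r}=\sum_k w_kM^\gamma_{r_k}$. Its proximal operator is $P_\gamma$, and $0\le r-\hat r\le\gamma\bar L^2/2$ (Bauschke et al. 2008; Yu 2013).

We instead regard $P_\gamma$ as an inexact proximal operator of $r$, described by approximate subgradients as in (Schmidt, Le Roux, and Bach 2011). Completing a square against a Lipschitz term, as we do in Lemma 1, also underlies Yu's bound. The function $\hat r$ will return only when we compare our statements with the original ones.

## Direct Analysis of the Adaptive Methods

Assumptions 1–3 are in force throughout. We first study a single update.

### One Proximal Average Step

**Lemma 1.** *Let $\gamma>0$ and $y=P_\gamma(z)$. Then for every $u$,*

$$\gamma\big(r(y)-r(u)\big)\le\langle z-y,y-u\rangle+\tfrac14\gamma^2\bar L^2.$$

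*Proof.* Write $\operatorname{prox}^\gamma_{r_k}(z)=y+d_k$, so that $\sum_k w_kd_k=0$. Lipschitz continuity and the optimality condition $(z-y-d_k)/\gamma\in\partial r_k(y+d_k)$ give

$$\gamma\big(r_k(y)-r_k(u)\big)\le\gamma L_k\|d_k\|+\langle z-y-d_k,\;y-u+d_k\rangle.$$

Average with the weights $w_k$. The cross terms vanish, and the right side becomes

$$\langle z-y,y-u\rangle+\sum_k w_k\big(\gamma L_k\|d_k\|-\|d_k\|^2\big).$$

Each bracket is at most $\gamma^2L_k^2/4$. □

For $0<\gamma\le1/(3L)$, define

$$V(x)=\|x-x^*\|^2-2\gamma D(x),\qquad Q=\frac1n\sum_{i=1}^nB_{f_i}(\phi_i,x^*).$$

Assumption 1 shows that $V\ge0$.

**Lemma 2.** *For $0<\gamma\le1/(3L)$, the update (5) satisfies*

$$\mathrm E\big[V(x^+)+2\gamma\Delta(x^+)\big]\le(1-\gamma\mu)V(x)+3L\gamma^2Q+\tfrac12\gamma^2\bar L^2.\tag{7}$$

*Proof.* Put $e=x-x^*$, $e^+=x^+-x^*$ and $p=e-\gamma(v-\nabla f(x^*))$. By (4) and Lemma 1 with $z=x-\gamma v$ and $u=x^*$,

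$$2\gamma\big(\Delta(x^+)-D(x^+)\big)\le2\langle p-e^+,e^+\rangle+\tfrac12\gamma^2\bar L^2\le\|p\|^2-\|e^+\|^2+\tfrac12\gamma^2\bar L^2.$$

Thus the left side of (7) is at most $\mathrm E\|p\|^2+\gamma^2\bar L^2/2$.

To bound $\mathrm E\|p\|^2$, let $\alpha=1-\gamma\mu$, $h_j=f_j-\frac\mu2\|\cdot\|^2$ and

$$a_j=\nabla h_j(x)-\nabla h_j(x^*),\qquad b_j=\nabla f_j(\phi_j)-\nabla f_j(x^*).$$

Then $p=\alpha e-\gamma\big(a_j-(b_j-\mathrm Eb_j)\big)$. Expand the square, use $\|a-b\|^2\le3\|a\|^2+\frac32\|b\|^2$, and bound the variance of $b_j$ by its second moment:

$$\mathrm E\|p\|^2\le\alpha^2\|e\|^2-\gamma\,\mathrm E\big[2\alpha\langle a_j,e\rangle-3\gamma\|a_j\|^2\big]+\tfrac32\gamma^2\,\mathrm E\|b_j\|^2.$$

By (3) for $f_j$, the last term is at most $3L\gamma^2Q$. By (3) for $h_j$, together with $3\gamma(L-\mu)\le\alpha$, we have $3\gamma\|a_j\|^2\le2\alpha B_{h_j}(x^*,x)$. Since $\langle a_j,e\rangle=B_{h_j}(x,x^*)+B_{h_j}(x^*,x)$, the square bracket is at least $2\alpha B_{h_j}(x,x^*)$. Therefore

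$$\mathrm E\|p\|^2\le\alpha^2\|e\|^2-2\gamma\alpha\big(D(x)-\tfrac\mu2\|e\|^2\big)+3L\gamma^2Q=\alpha V(x)+3L\gamma^2Q.\qquad\square$$

The factor $1-\gamma\mu$ is needed only for APA-SAGA. For the main theorem, one may read this proof with $\mu=0$, $\alpha=1$ and $h_j=f_j$.

### Adaptive Proximal Average based SVRG

Algorithm 1 restates APA-SVRG for a general schedule. The schedule of Liu et al., with stage lengths rounded up, is

$$\gamma_s=\min\{1/(4L),\rho^s\},\qquad m_s=\lceil m_0\rho^{-s}\rceil,\qquad0<\rho<1.\tag{8}$$

We correct two misprints in their pseudocode: the snapshot average is taken over gradients, and the average of the iterates has divisor $m_s$.

> **Algorithm 1** APA-SVRG
>
> Given $\tilde x_0$, for $s=1,2,\dots$:
> 1. Set $x^0=\phi_1=\dots=\phi_n=\tilde x_{s-1}$.
> 2. Generate $x^1,\dots,x^{m_s}$ by (5) with $\gamma=\gamma_s$.
> 3. Set $\tilde x_s=\frac1{m_s}\sum_{l=1}^{m_s}x^l$.

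The main theorem now follows by summation.

**Theorem 1 (APA-SVRG).** *Let $0<\gamma_s\le1/(3L)$ and $\theta_s=\frac1{\mu\gamma_sm_s}+\frac32L\gamma_s$. Then*

$$\mathbb E\Delta(\tilde x_s)\le\theta_s\,\mathbb E\Delta(\tilde x_{s-1})+\tfrac14\gamma_s\bar L^2.\tag{9}$$

*Consequently, if $\theta\ge\theta_t$ for all $t$, then*

$$\mathbb EF(\tilde x_s)-F^*\le\theta^s\big(F(\tilde x_0)-F^*\big)+\frac{\bar L^2}4\sum_{t=1}^s\theta^{s-t}\gamma_t.\tag{10}$$

*Proof.* Write $\gamma=\gamma_s$ and $m=m_s$. By (4) and Assumption 2,

$$Q=D(\tilde x_{s-1})\le\Delta(\tilde x_{s-1}),\qquad V(x^0)\le\|\tilde x_{s-1}-x^*\|^2\le\tfrac2\mu\Delta(\tilde x_{s-1}).$$

Since $V\ge0$, we may replace $1-\gamma\mu$ by $1$ in (7), sum over the stage, and discard $V(x^m)$. This gives

$$2\gamma\sum_{l=1}^m\mathbb E\Delta(x^l)\le\Big(\frac2\mu+3L\gamma^2m\Big)\mathbb E\Delta(\tilde x_{s-1})+\frac m2\gamma^2\bar L^2.$$

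By convexity, the left side is at least $2\gamma m\,\mathbb E\Delta(\tilde x_s)$. Dividing by $2\gamma m$ proves (9), and iterating proves (10). □

**Corollary 1.** *With the schedule (8) and $m_0>1/(\mu\rho)$, APA-SVRG reaches $\mathbb E\Delta(\tilde x_s)\le\epsilon$ after $\mathcal O(n\log\frac1\epsilon+m_0\frac1\epsilon)$ component gradient evaluations. The hidden constant is independent of $n$.*

*Proof.* By (9), the numbers $c_s=\rho^{-s}\mathbb E\Delta(\tilde x_s)$ satisfy $c_s\le(\theta_s/\rho)c_{s-1}+\bar L^2/4$. Since $\theta_s/\rho\to1/(\mu m_0\rho)<1$, they are bounded by a constant $C$ independent of $n$. Stop at the first $S$ with $C\rho^S\le\epsilon$. The cost is $\sum_{s\le S}(n+2m_s)=\mathcal O(nS+m_0\rho^{-S})$. □

### Adaptive Proximal Average based SAGA

Algorithm 2 restates APA-SAGA. Its original schedule is $\gamma_s=\rho^s/(3L)$, with $m_s$ as in (8). We read the initial table entries as $\nabla f_i(x_0)$, as the original Lyapunov function requires.

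> **Algorithm 2** APA-SAGA
>
> Given $x_0$, set $x=\phi_1=\dots=\phi_n=x_0$. For $s=1,2,\dots$:
> 1. Repeat $m_s$ times: compute $x^+$ by (5) with $\gamma=\gamma_s$, set $\phi_j\leftarrow x$, and then set $x\leftarrow x^+$.
> 2. Set $x_s=x$.

We use the Lyapunov function

$$\Phi=\|x-x^*\|^2+2n\gamma(1-\gamma\mu)Q.$$

Let $\Phi_s$ be its value at the end of stage $s$, and let $\Phi_0$ be its initial value with $\gamma=\gamma_1$. Its center $x^*$ is the same in every stage.

**Theorem 2 (APA-SAGA).** *Let $1/(3L)\ge\gamma_1\ge\gamma_2\ge\dots>0$ and $q_s=\min\{\mu\gamma_s,\frac1{4n}\}$. If $\theta\ge(1-q_t)^{m_t}$ for all $t$, then*

$$\mathbb E\|x_s-x^*\|^2\le\mathbb E\Phi_s\le\theta^s\Phi_0+\frac{\bar L^2}2\sum_{t=1}^s\theta^{s-t}\frac{\gamma_t^2}{q_t}.\tag{11}$$

*Proof.* Fix a stage, drop its index, and put $\alpha=1-\gamma\mu\ge2/3$ and $\beta=\gamma^2\bar L^2/2$. Inequalities (7) and (4) give

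$$\mathrm E\|x^+-x^*\|^2\le\alpha\|x-x^*\|^2-2\gamma\alpha D(x)+3L\gamma^2Q+\beta,\tag{12}$$

while the table update gives

$$\mathrm EQ^+=(1-1/n)Q+D(x)/n.\tag{13}$$

Add $2n\gamma\alpha$ times (13) to (12). The terms in $D(x)$ cancel, and $3L\gamma^2\le\frac32\gamma\alpha$, so

$$\mathrm E\Phi^+\le\alpha\|x-x^*\|^2+\Big(1-\frac1{4n}\Big)2n\gamma\alpha Q+\beta\le(1-q)\Phi+\beta.\tag{14}$$

The function $\gamma(1-\gamma\mu)$ increases on $(0,1/(3L)]$, so lowering the stepsize cannot increase $\Phi$. Hence $\mathbb E\Phi_s\le\theta\,\mathbb E\Phi_{s-1}+\beta/q$, and (11) follows. □

**Corollary 2.** *With the original schedule and $m_0>\frac{3L}\mu\log\frac1\rho$, APA-SAGA reaches $\mathbb E\|x_s-x^*\|^2\le\epsilon$ after $\mathcal O(n+m_0\frac1\epsilon)$ component gradient evaluations. The hidden constant is independent of $n$.*

*Proof.* All constants below are independent of $n$. Both $\Phi_0$ and $\beta/q$ are $\mathcal O(n)$. By (14), $\mathbb E\Phi=\mathcal O(n)$ at all times, and so $\gamma\,\mathbb EQ=\mathcal O(1)$. By (12), $u=\mathbb E\|x-x^*\|^2$ satisfies $u^+\le(1-\gamma\mu)u+\mathcal O(\gamma)$, whence $u=\mathcal O(1)$.

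By (13), $\mathbb EQ$ is a weighted mean of earlier values of $\mathbb ED(x)\le Lu/2$, so it is also $\mathcal O(1)$. Now (12) improves to $u^+\le(1-\gamma\mu)u+\mathcal O(\gamma^2)$. Over stage $s$, this yields

$$u_s\le e^{-\mu m_0/(3L)}u_{s-1}+\mathcal O(\rho^s).$$

The factor is less than $\rho$, so $u_s=\mathcal O(\rho^s)$. With the gradients $\nabla f_i(\phi_i)$ stored, $S$ stages cost $n+\mathcal O(m_0\rho^{-S})$ evaluations. □

## Comparison with the Original Bounds

The convergence proofs are complete. This section translates them into the notation of (Liu et al. 2019) and records where the printed statements need care.

### APA-SVRG

Let $\hat F_0=f+\hat r$ be the surrogate with parameter $\gamma_0$, and let $\theta$ bound the factor (6) in every stage. The proof of their Theorem 1 arrives at

$$\mathbb EF(\tilde x_s)-F^*\le\theta^s\big(\hat F_0(\tilde x_0)-F^*\big)+\frac{\bar L^2}2\sum_{t=0}^s\theta^{s-t}\gamma_t.\tag{15}$$

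**Theorem 1 implies (15).** Our factor $\theta_s$ is smaller than (6), so (10) holds with their $\theta$. Moreover, the definition of $\hat r$ gives

$$\hat r(x)\ge M^{\gamma_0}_{\hat r}(x)\ge\sum_kw_k\min_{\tau\ge0}\Big\{r_k(x)-L_k\tau+\frac{\tau^2}{2\gamma_0}\Big\}=r(x)-\frac{\gamma_0\bar L^2}2.$$

Substituting this in (10) proves (15), with every term $t\ge1$ halved. Theorem 1 also covers the stages of (8) with $\gamma_s=1/(4L)$, where (6) is undefined.

**The printed form.** Using $\gamma_t\le\gamma_0\rho^t$, Liu et al. state the right side of (15) as

$$\theta^s\big(\hat F_0(\tilde x_0)-F^*\big)+\frac{\gamma_0}2\bar L^2\frac\theta{\theta-\rho}(\theta^s-\rho^s).\tag{16}$$

Since $\frac\theta{\theta-\rho}(\theta^s-\rho^s)=\sum_{t=0}^{s-1}\theta^{s-t}\rho^t$, this omits the term $t=s$. Suppose that $\theta>\rho$, which can always be arranged by enlarging $\theta$. For $s\ge2$, our bound then implies (16) exactly as printed, because $\sum_{t=1}^s\theta^{s-t}\rho^t\le2\sum_{t=1}^{s-1}\theta^{s-t}\rho^t$.

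In general, however, (16) is false, and (15) is the correct statement. Take $n=d=1$ and

$$f(x)=\frac{x^2}{200},\quad r_1(x)=2|x|,\quad r_2(x)=x,\quad w_1=w_2=\rho=\frac12,\quad m_0=10^4,\quad\tilde x_0=0.$$

Here $L=\mu=1/100$, $x^*=0$, $\bar L^2=5/2$ and $\gamma_s=2^{-s}$, and $\theta=1/16$ bounds (6). An update from $x\le0$ gives $x^+\le-\gamma_s/2$. Hence $\Delta(\tilde x_s)\ge\gamma_s/4$ for every $s\ge1$. Since $\hat r\le r$, the expression (16) is at most $5\gamma_s/28$, which is smaller.

**The condition on $m_0$.** The bound (15) is $\mathcal O(\rho^s)$, as the stated complexity requires, when $\theta<\rho$. Since (6) tends to $1/(\mu m_0)$, this already forces the condition in Corollary 1. Some such condition is necessary. For $n=1$, $r=0$ and $f(x)=\mu x^2/2$, a stage multiplies the gap by at least $(1-\mu\gamma_s)^{2m_s}\to e^{-2\mu m_0}$, which can exceed $\rho$. In the same way, $\theta<\rho$ forces the condition in Corollary 2.

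### APA-SAGA

Theorem 2 of (Liu et al. 2019) has the same contraction factor as (11). Its proof assumes that all iterates lie within a distance $R$ of $x^*$, and its bound on $\mathbb E\|x_s-x^*\|^2$ is

$$\frac{4n}{3L}T_0^0\,\theta^{s+1}+\frac{2\gamma_s\bar L^2}\mu+\frac{4n}{3L}\sum_{t=0}^{s-1}\theta^{s-t}\big(D_1\rho^{t/2}+D_2\rho^t\big).\tag{17}$$

The constants satisfy $D_1\ge2RL\bar L/\sqrt\mu$ and $D_2\ge4L\bar L^2/\mu$. Further, $T_0^0=B_f(x_0,\hat x)+c\|x_0-\hat x\|^2$, where $\hat x$ minimizes $\hat F_0$, $\gamma_0=1/(3L)$ and $1/c=2n\gamma_0(1-\gamma_0\mu)$. Because of the term $\rho^{t/2}$, this bound gives at best a cost of order $1/\epsilon^2$. Our bound has neither that term nor $R$.

We can also recover (17) for $s\ge1$ under two conventions. Stages are counted from zero, as the exponent $s+1$ indicates. The objective is scaled so that $3L\ge1$. A scale has to be fixed because rescaling $F$ changes the last term of (17) without changing the iterates.

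First, the contribution of the last stage in (11) can be replaced by $2\gamma_s\bar L^2/\mu=4\beta/(\gamma\mu)$. This is immediate if $n\gamma\mu\le1$. Otherwise $n\ge4$ and $q=1/(4n)$, and (12) gives

$$u^+\le(\alpha-3q)u+3q\,\mathbb E\Phi+\beta,\qquad\alpha-3q>0.$$

Let $A$ be the value of $\mathbb E\Phi$ at the start of the stage. After $l$ steps, (14) gives $\mathbb E\Phi\le(1-q)^lA+\beta/q$, and induction gives $u\le(1-q)^lA+4\beta/(\gamma\mu)$.

Second, the contribution of each earlier stage satisfies $\gamma_t^2\bar L^2/(2q_t)\le\frac{2n}3\rho^t\bar L^2/\mu$.

Third, Lemma 1 applied to $\hat x=P_{\gamma_0}(\hat x-\gamma_0\nabla f(\hat x))$ gives $\Delta(\hat x)\le\gamma_0\bar L^2/4$. Thus $\delta=\|\hat x-x^*\|$ satisfies $\delta^2\le\bar L^2/(2\mu)$. Since

$$D(x_0)\le B_f(x_0,\hat x)+\langle\nabla f(\hat x)-\nabla f(x^*),x_0-x^*\rangle\le B_f(x_0,\hat x)+LR\delta,$$

the initial value of $\Phi$ is at most $\frac{4n}{3L}T_0^0+2\delta^2+\frac{2n}3R\delta$. Insert these three estimates in (11). The summand $t=0$ of (17) absorbs the two terms in $\delta$, and (17) follows.

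## Conclusion

We have analysed APA-SVRG and APA-SAGA directly on the original objective. An average of proximal points obeys the proximal inequality for $r$ up to an error of $\gamma\bar L^2/4$ in function value, and this yields a single one-step inequality for both methods. It proves the main theorem of Liu et al., with its omitted term restored and with better constants, and it removes the bounded-iterate assumption from the analysis of APA-SAGA.
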